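# A SHORT PROOF OF STRONG OPTIMALITY IN SEQUENTIAL SEARCH WITH DEPENDENT OVERLOOK PROBABILITIES

Claude

*Autonomous unpublished manuscript*

An object lies in one of $N$ boxes, and the $j$th search of box $i$ overlooks it with a random probability $\alpha_{ij}$, which that search reveals. The $\alpha_{ij}$ may be dependent, within a box and across boxes. Hall's theorem states that, under his generalized strong monotonicity condition, the one-stage look ahead rule maximizes the probability of finding the object by every deadline. We prove this without dynamic programming, by splicing the first $t$ searches of the rule in front of an arbitrary competing policy. Raising $t$ by one changes at most one of the searches made by the deadline, and the change is never for the worse in expectation. Ties may be broken arbitrarily unless exactly one box is capable of detection. In that case we break them in favor of that box, and an example shows that some such proviso is necessary.

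*Key words and phrases.* Sequential search, random overlook probability, greedy policy, strong optimality, concatenation of policies.

## 1. Introduction and summary

Hall [5] studied the following problem. An object is in box $i$ with prior probability $p_i\ge 0$, $1\le i\le N$, and does not move. Independently of its location, an array $\{\alpha_{ij}:1\le i\le N,\ j\ge1\}$ of $[0,1]$-valued random variables is drawn from a known joint law. One box is searched at each stage. The $j$th search of box $i$ reveals $\alpha_{ij}$ and, if the object is there, misses it with probability $\alpha_{ij}$. Let $M$ be the stage at which the object is found. A policy $g$ is *strongly optimal* if

$$P_g[M\le n]\ \ge\ P_\sigma[M\le n]\qquad\text{for every } n\ge1 \text{ and every policy }\sigma .$$

This notion is due to Chew [1], who treated constant overlook probabilities. Kan [6] treated those which are independent and identically distributed in each box, and Hall [4] considered the expected cost of search when the boxes are independent. The main result of [5], its Theorem 1, allows dependent boxes. It asserts that under the generalized strong monotonicity condition (G.S.M.C.) the greedy policy, which always makes a search most likely to succeed at once, is strongly optimal.

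Hall's proof, which extends Kan's, is an induction on the horizon in a dynamic program whose states are histories of posterior distributions. It takes an optimal policy from a general existence theorem. It then passes the G.S.M.C. to conditional laws so that the induction hypothesis applies, and interchanges the first two searches by commuting two Bayes operators. We know of no later proof for dependent boxes.

The proof in Section 2 needs none of these steps. It works under the original law, with one fixed deadline $n$. The probability of success is the expected total weight of the *set* of searches made by the deadline. Given a competitor $\sigma$, make $t$ greedy searches and then run $\sigma$ from its beginning, skipping whatever has been done. This is $\sigma$ when $t=0$, and it is greedy up to the deadline when $t=n$. Consecutive values of $t$ give sets that differ by at most one replacement, so one conditional expectation compares them.

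Several ingredients come from earlier work. The observation that the G.S.M.C. keeps a best box best while other boxes are searched is Hall's, and he cites Smith [9] for this way of viewing search problems. We prove it below. Indexing information by the numbers of searches in the boxes follows Mandelbaum's formulation of bandit problems [7]. A truncated greedy policy followed by a competitor is a standard device for approximation bounds, used in the adaptive setting by Golovin and Krause [3]. Here that policy is cut off at the original deadline, which makes the comparison exact. Converting a competitor step by step into the proposed policy is also an old strategy. See Varaiya, Walrand and Buyukkoc [10] for independent discounted bandits, and Satsangi [8] for a recent instance with rewards determined by time and counts.

We also settle a case which [5] sets aside at its display (1.3), namely that in which no box offers a positive chance of immediate success. It causes no harm unless exactly one box is capable of detection, and then a rule for ties can be needed. Section 3 gives an example of this, and compares the independent and dependent cases.

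## 2. The model and the splicing argument

Call the pair $(i,j)$, the $j$th search of box $i$, a *look*. A *position* is a finite set of looks of the form $D=\{(i,j):j\le m_i\}$, with counts $m_i\ge0$. The looks $(i,m_i+1)$ are *available* at $D$, and $D+k$ denotes $D$ together with the available look in box $k$. Let $\mathscr F(D)$ be the σ-algebra generated by the $\alpha_{ij}$ with $(i,j)\in D$.

We identify a policy $\sigma$ with the list $\sigma_1,\sigma_2,\dots$ of looks that it makes as long as all of them fail. Each look is available after its predecessors and is a measurable function of those predecessors and the values they revealed. Thus the list is a function of the array alone. The policies of [5] are included, since posterior distributions are functions of the same data. For randomized policies, adjoin an independent random seed to the array and to every $\mathscr F(D)$; nothing below changes.

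Given the array, a look $(i,j)$ on the list is the one that finds the object with probability

$$X_{(i,j)}=p_i\,\alpha_{i1}\cdots\alpha_{i,j-1}(1-\alpha_{ij}).$$

Hence

$$P_\sigma[M\le n]=E\,(X_{\sigma_1}+\cdots+X_{\sigma_n}).\tag{1}$$

For a position $D$ with counts $m_1,\dots,m_N$, put

$$w_i(D)=E\big[\alpha_{i1}\cdots\alpha_{i,m_i}(1-\alpha_{i,m_i+1})\mid\mathscr F(D)\big].$$

The next two definitions are those of [5], in this notation.

**DEFINITION 1.** The array satisfies the G.S.M.C. if, for every position $D$ and all boxes $i,k,l$ with $k\ne i$ and $l\ne i$, almost surely on $\{w_i(D)>0\}$,

$$w_i(D+k)>0\tag{2}$$

and

$$\frac{w_l(D+k)}{w_i(D+k)}\le\frac{w_l(D)}{w_i(D)}.\tag{3}$$

Hall also requires equality in (3) when $l\ne k$, which we shall not use.

**DEFINITION 2.** The *index* at $D$ of the available look $a$ in box $i$ is $E[X_a\mid\mathscr F(D)]=p_iw_i(D)$. An available look of largest index is *best* at $D$. A policy is *greedy* if it always makes a best look. (This is the G.B.B.K.C. policy of [5].)

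Call box $i$ *active* if it is capable of detection, that is, if $E\alpha_{ij}<1$ for some $j$.

**LEMMA 1.** *Assume the G.S.M.C., and that the number of active boxes is not one. Then almost surely, for all positions $C\subseteq D$, a look which is best at $C$ and is not in $D$ is best at $D$.*

**PROOF.** There are countably many positions, and $D$ is reached from $C$ one look at a time. So it is enough to treat $D=C+k$, with the best look in a box $i\ne k$. If $p_iw_i(C)>0$, then (2) and (3) give, for all $l\ne i$,

$$\frac{p_lw_l(C+k)}{w_i(C+k)}\le\frac{p_lw_l(C)}{w_i(C)}\le p_i ,$$

as required.

There remains the case set aside in [5], in which all indices at $C$ vanish. It suffices to show that $w_l(C)=0$ implies $w_l(C+k)=0$, almost surely, for all $C,k,l$. For $l\ne k$ this follows from $E[w_l(C+k)\mid\mathscr F(C)]=w_l(C)$. Together with (2), it shows that up to null sets the event $\{w_l(C)=0\}$ depends on $C$ only through $m_l$.

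For $l=k$ we may suppose that $k$ is active, since otherwise $w_k\equiv0$. Take another active box $h$, and the least $j$ with $E\alpha_{hj}<1$. By the preceding paragraph we may suppose that $m_h=j-1$. Then $w_h(C)>0$ almost surely, because this is so when the other counts are zero, where $w_h=1-E\alpha_{hj}$. Now (3), with $h$ in place of $i$, gives the implication. □

**THEOREM 1 (Hall).** *Assume the G.S.M.C., and let $g$ be any greedy policy. If exactly one box is active, assume that $g$ breaks ties in favor of that box. Then $g$ is strongly optimal.*

**PROOF.** If exactly one box is active, then $g$ always searches it and looks elsewhere have $X_a=0$, so (1) gives the result. Otherwise Lemma 1 applies.

Fix $n$ and a policy $\sigma$. For $0\le t\le n$, let $\pi^t$ work through the list

$$g_1,\dots,g_t,\ \sigma_1,\sigma_2,\dots,$$

skipping repetitions. This is a policy: when $\sigma$ calls for a look already made, it is handed the recorded value and no stage is spent. Since $\pi^0=\sigma$ and $\pi^n$ begins with $g_1,\dots,g_n$, it suffices to show that $P_{\pi^t}[M\le n]$ is nondecreasing in $t$.

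Fix $t$ with $1\le t\le n$. Let $A$ be the set of the first $n-1$ looks of $\pi^{t-1}$, and let $b$ be its $n$th look. Note that $g_1,\dots,g_{t-1}\in A$. The list of $\pi^t$ comes from that of $\pi^{t-1}$ by inserting $g_t$ in place $t$ and deleting any later occurrence of it. So its first $n$ looks form the set $A\cup\{b\}$ if $g_t\in A$, and the set $A\cup\{g_t\}$ if not. By (1),

$$P_{\pi^t}[M\le n]-P_{\pi^{t-1}}[M\le n]=E\big[X_{g_t}-X_b\,;\ g_t\notin A\big].\tag{4}$$

Split $\{g_t\notin A\}$ into the finitely many events $H=\{A=D,\ g_t=a,\ b=c\}$ with $a\notin D$. Each $H$ lies in $\mathscr F(D)$. Indeed, the values in $D$ let us replay $\pi^{t-1}$ until it first calls for a look outside $D$; this decides whether $A=D$ and, if so, determines $b$ and $g_t$.

On $H$ the look $a$ is best at $\{g_1,\dots,g_{t-1}\}\subseteq D$, hence best at $D$ by Lemma 1, while $c$ is available at $D$. Therefore

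$$E[X_a-X_c\,;H]=E\big[E(X_a-X_c\mid\mathscr F(D))\,;H\big]\ge0 ,$$

and (4) is nonnegative. □

**REMARK.** The splicing argument uses the G.S.M.C. only through the conclusion of Lemma 1, and only for the given prior. Whenever that conclusion holds, every greedy policy is strongly optimal. Moreover, the sum of (4) over $t$ then expresses the loss $P_g[M\le n]-P_\sigma[M\le n]$ exactly, as a sum of $n$ nonnegative expected differences of indices.

## 3. Illustrations and a counterexample

Nothing in this section is needed for the proof above.

(a) *Independent boxes.* Suppose that the $N$ sequences $\{\alpha_{ij}\}_{j\ge1}$ are independent. Then $w_i(D)$ depends on $D$ only through $m_i$, and the strong monotonicity condition of [4] says that it is nonincreasing in $m_i$. Under that condition a search of box $k$ cannot raise the index of box $k$, and it leaves the other indices unchanged. So the conclusion of Lemma 1 holds however many boxes are active, and every greedy policy is strongly optimal.

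In this special case the familiar sorting argument for deteriorating bandits (see [2]) also works. By (1), the success probability is the expected sum of the indices that the first $n$ looks have when they are made. For almost every array, a greedy policy collects the $n$ largest terms of $N$ nonincreasing sequences.

(b) *Two dependent boxes for which sorting fails.* Let $\lambda$ be uniform on $[0,1]$. Given $\lambda$, let the $\alpha_{ij}$ be independent and $\{0,1\}$-valued, with mean $\lambda$ in box 1 and mean $1-\lambda$ in box 2. This is a case of the example in [5, Section 3(b)], where the G.S.M.C. is verified.

Take $(p_1,p_2)=(\tfrac35,\tfrac25)$ and $n=2$, and consider the event $\{\alpha_{11}=0,\ \alpha_{21}=1\}$, which has probability $\tfrac13$. On it the greedy policy searches box 1 and then box 2, and its indices sum to

$$\tfrac35\cdot\tfrac12+\tfrac25\cdot\tfrac13=\tfrac{13}{30}.$$

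The policy which searches box 2 and then box 1 collects

$$\tfrac25\cdot\tfrac12+\tfrac35\cdot\tfrac23=\tfrac{18}{30}.$$

Thus, under the G.S.M.C., a greedy policy need not maximize the sum of the indices array by array. That sum depends on the order of the looks. The sum in (1) does not, and this is why all but two of its terms cancel in (4).

(c) *The proviso on ties cannot be dropped.* Let $N=2$ and $p_1=p_2=\tfrac12$. Let $\alpha_{11}=1$, let $\alpha_{1j}=0$ for $j\ge2$, and let $\alpha_{2j}=1$ for all $j$. Then $w_2\equiv0$ and $w_1$ depends only on $m_1$, so the G.S.M.C. holds.

Both indices are zero until box 1 has been searched. Hence the policy which always searches box 2 is greedy. It never finds the object, whereas two searches of box 1 find it with probability $\tfrac12$. So Theorem 1 of [5], if read as permitting every resolution of ties at index zero, fails in this degenerate case.

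The proviso excludes nothing under the assumption made at (1.3) of [5], that some index is positive. With one active box, a greedy policy then has no choice but to search that box. Finally, a greedy policy obeying the proviso always exists, so the existence of a strongly optimal greedy policy holds under the G.S.M.C. without exception.

## REFERENCES

[1] CHEW, M. C. (1967). A sequential search procedure. *Ann. Math. Statist.* **38** 494–502.

[2] GITTINS, J. C. (1979). Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. Ser. B* **41** 148–177.

[3] GOLOVIN, D. and KRAUSE, A. (2011). Adaptive submodularity: theory and applications in active learning and stochastic optimization. *J. Artificial Intelligence Res.* **42** 427–486. arXiv:1003.3967.

[4] HALL, G. J., JR. (1976). Sequential search with random overlook probabilities. *Ann. Statist.* **4** 807–816.

[5] HALL, G. J., JR. (1977). Strongly optimal policies in sequential search with random overlook probabilities. *Ann. Statist.* **5** 124–135.

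[6] KAN, Y. C. (1972). Optimal search models. Ph.D. dissertation, Univ. of California, Berkeley. (As cited in [5].)

[7] MANDELBAUM, A. (1986). Discrete multi-armed bandits and multi-parameter processes. *Probab. Theory Related Fields* **71** 129–147.

[8] SATSANGI, Y. (2026). Greedy resource allocation for online estimation of independent Bernoulli processes. arXiv:2611.36123.

[9] SMITH, F. S. (1972). Binomial searching for a random number of multinomially hidden balls. Ph.D. dissertation, Florida State Univ. (As cited in [5].)

[10] VARAIYA, P., WALRAND, J. and BUYUKKOC, C. (1985). Extensions of the multiarmed bandit problem: the discounted case. *IEEE Trans. Automat. Control* **30** 426–439.
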